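# Boosting shallow greedy trees without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting is run with trees that are grown greedily, one split at a time, and such a tree can miss an interaction completely. Known convergence rates for tree boosting avoid this difficulty by optimizing over all trees, by randomizing the splits explicitly, or by assuming that greedy splits make progress. We prove nearly minimax rates for boosting trees of fixed depth in which every split maximizes the CART criterion on a subsample of the rows. Leaf values are computed on all rows, and the model is shrunk in every round. If no feature is repeated along a branch, the squared error is $n^{-2/3}$, up to logarithms, for regression functions with bounded mixed derivatives in any fixed dimension. For $k$-way interaction models of Hölder smoothness $\beta\le k$, it is $n^{-2\beta/(2\beta+k)}$ up to logarithms. Both exponents are optimal. If features may be repeated, we obtain $n^{-1/2}$ on the first class. No hierarchy, impurity decrease or weak learning condition is assumed, and the sample is not split.

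## 1. Introduction

Gradient boosting [1] builds a predictor by repeatedly fitting a small regression tree to the current residuals. Together with row subsampling [2], it is the basis of XGBoost, LightGBM and CatBoost [3,4,5], and it is a standard method for tabular data.

Sums of shallow trees are statistically attractive. Under a bound on their total variation, least squares estimates them with squared error $n^{-2/3}$, up to logarithms, in every dimension [6,7,8]. Boosting does not compute this estimator, however. It only sees the trees that the greedy CART procedure [9] returns. Suppose that $X$ is uniform on the unit cube and
$$f(x)=\tfrac12+\tfrac14\prod_{j=1}^d\cos(2\pi x_j).$$
Every split of a node that has two uncut features then has population gain zero, so the criterion gives no guidance on the first $d-1$ levels. The problem we address is whether boosting with shallow greedy trees can nevertheless attain optimal rates over whole smoothness classes.

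Earlier analyses replace the greedy tree by an optimal tree, a label-independent tree, or a tree with explicitly randomized splits. Each replacement guarantees that useful splits are tried, which is the property in doubt for CART. A rate of convergence also needs this property in a sharp form. Every window of thresholds of width $h$ must be tried with probability close to $h$, even when $h$ is polynomially small in $n$.

We show that row subsampling provides this. For almost every location of the window, there is an event of probability $h/(\log n)^C$ on which the greedy split either falls in the window or makes definite progress on the full sample. This leads to an oracle inequality for an algorithm that we call subsampled-split boosting (SSB), and hence to a positive answer to the problem. SSB is histogram-based stochastic gradient boosting with four specific choices:

- a new subsample is drawn at each level of a tree;
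- leaf values are computed on all rows;
- the model is shrunk in each round;
- predictions are clipped to the range of the response.

For the optimal exponents we also forbid repeating a feature along a branch.

## 2. Related work

Zhang and Yu [10], Barron et al. [11] and Biau and Cadre [12] analyze boosting and greedy approximation when the base learner optimizes, exactly or approximately, over the whole base class. For trees of depth at least two, CART does not meet this requirement. The convexity step in our proof is the one used for relaxed greedy algorithms [11]. Bühlmann and Yu [13] obtained minimax rates for boosting smoothing splines, which are linear base learners.

The rate $n^{-2/3}$ for least squares over functions of bounded Hardy–Krause variation is due to Bibaut and van der Laan [6] and Fang, Guntuboyina and Sen [7]. Ki and Guntuboyina [8] relate a class of this kind to the XGBoost objective. Schuler, Li and van der Laan [14] obtain a dimension-free rate by combining boosting with lasso refits. These function classes allow jumps and are larger than ours, but the estimators solve a global optimization problem. SSB does not.

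Boulevard and its extensions [15,16] have a limit theory under conditions that restrict how the trees depend on the labels. Ustimenko, Beliakov and Prokhorenkova [17] add noise to the split scores and show that boosting with model shrinkage converges to kernel ridge regression. Dombry and Duchamps [18,19] use softmax splits and prove a law of large numbers and a central limit theorem for a vanishing learning rate. Model shrinkage also appears in [20]. Both it and resampling at each level are options in CatBoost. The rule that a feature occurs at most once in a product is the one used in MARS [21].

For greedy trees and forests, risk bounds are known under additivity [22] or a sufficient impurity decrease condition [23]. Another line of work builds a lower bound on the probability of each kind of split into the algorithm [24,25]. Chen and Wang [26] combine such a bound with a uniform law for data-dependent partitions, so that one sample serves for both splits and leaves. Our proof also has these two parts. Here the lower bound has to be derived for an exact maximizer, and with the correct dependence on the window width.

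We know of no earlier minimax rate for boosting greedy trees of fixed depth over classes that contain pure interactions.

Section 3 defines SSB and establishes its rates. Section 4 treats trees that may repeat a feature. Section 5 discusses the parameters and the running time, and Section 6 concludes. Proofs are in the appendix.

## 3. SSB with distinct features on each branch

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $f(x)=E[Y\mid X=x]$. We assume throughout that
$$X\in[0,1)^d\text{ has a density with values in }[1/K,K],\qquad Y\in[0,1],\qquad \operatorname{Var}(Y\mid X)\ge\sigma^2>0. \tag{1}$$
Write $P$ for the law of $(X,Y)$, $P_n$ for the empirical measure and $\|\cdot\|$ for the norm of $L^2(P)$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Put $[z]=\min(1,\max(0,z))$ and $\ell=\log n$.

The depth $D\in\{1,\dots,d\}$ and the learning rate $\nu\in(0,1]$ are fixed. Constants $c,C>0$ depend only on $d,K,\sigma,\nu$ and may change from line to line. All statements are for $n$ larger than such a constant. We write $a\preceq b$ for $a\le\ell^Cb$.

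### 3.1 Row sampling

At each level of each tree we draw independent Bernoulli($q$) variables $\xi_1,\dots,\xi_n$, where $0<q\le1/2$. The expected subsample size is $m=qn$. Each feature is divided into $B$ equal bins, where $B$ is a power of two and
$$\ell\le B\le m/\ell^3. \tag{2}$$
The thresholds are $\mathcal T=\{1/B,\dots,(B-1)/B\}$. A *box* is a product of intervals $[s_j,t_j)$ with endpoints in $\mathcal T\cup\{0,1\}$, and $|A|$ denotes the volume of a box $A$. The number $B^D$ may be far larger than $n$.

### 3.2 Split point selection

Given residuals $r=(r_1,\dots,r_n)$, let
$$N(A)=\sum_{X_i\in A}\xi_i,\qquad S(A)=\sum_{X_i\in A}\xi_ir_i .$$
A split $(j,t)$ with $t\in\mathcal T$ divides a node $A$ into two nonempty boxes $R=A\cap\{x_j<t\}$ and $R'=A\setminus R$. Its gain is the CART impurity reduction
$$\frac{S(R)^2}{N(R)}+\frac{S(R')^2}{N(R')}-\frac{S(A)^2}{N(A)},\qquad 0/0=0 .$$
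In this section a split is *eligible* if no ancestor of $A$ was split on feature $j$. The node takes the eligible split of largest gain. Ties are broken in a fixed order.

### 3.3 Leaf value determination

The value of a leaf is the mean residual of all training points in it, or zero if there are none. On the sample, the tree function $g$ is therefore the orthogonal projection of $r$ onto the span of the leaf indicators. In particular, $\langle r,g\rangle_n=\|g\|_n^2$.

---
**Algorithm 1.** SSB tree construction

1. Input: residuals $r$ and parameters $D,q,B$.
2. Start from the root $[0,1)^d$.
3. For each of $D$ levels, draw new variables $\xi_i$ and divide every current leaf by its eligible split of largest gain.
4. Give each leaf the mean of $r_i$ over all $X_i$ in it, and return the tree function.

---
**Algorithm 2.** SSB regression

1. Input: the sample, parameters $D,q,B,\nu$, a shrinkage rate $\lambda\in(0,1)$ and a number of rounds $T$.
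2. Set $F_0=0$.
3. For $s=0,\dots,T-1$:
   - compute $r_i=Y_i-[(1-\lambda)F_s(X_i)]$;
   - obtain $g_s$ from Algorithm 1;
   - set $F_{s+1}=(1-\lambda)F_s+\nu g_s$.
4. Return $\hat f=[F_T]$.
---

### 3.4 Convergence rate proof of SSB

We first define the comparison functions.

**Definition 3.1:** For $W\ge1$, let $\mathcal G(W)$ be the set of functions $G=\sum_{|J|\le D}G_J(x_J)$ on $[0,1]^d$ with $\|G\|_\infty\le2$ and the following property. For every $I\subseteq J$, including $I=\emptyset$, the derivative of $G_J$ taken once in each variable of $I$ is continuous and bounded by $W$ in absolute value.

Subsampling has no effect where the residuals vanish, so we need to keep track of such places. Let $\varepsilon$ be a small negative power of two. It depends only on $d$ and $K$ and is fixed in the proof of Lemma 3.2.

**Definition 3.2:** A *cell* of feature $j$ is a box whose $j$-th side is a bin and whose other sides are dyadic intervals of length $\varepsilon$. Given $r$, a cell $R$ is *flat* if
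$$\frac1n\sum_{X_i\in R}|r_i|<\frac{\sigma^2}{2K}|R| .$$
A bin of feature $j$ is flat if one of its cells is flat. A threshold $a\in\mathcal T$ is *regular* for feature $j$ if, in every run of consecutive bins that starts or ends at $a$, at most half of the bins are flat.

Call a box a *corner box* if each of its sides has $0$ or $1$ as an endpoint. All leaves in this section are corner boxes. Put
$$\mathcal F_V=\Big\{\sum_{A\text{ corner box}}\frac{c_A1_A}{\sqrt{\max(|A|,1/n)}}:\ \sum_A|c_A|\le V\Big\},\qquad \omega(V)=(V/n)^{2/3}.$$

**Lemma 3.1:** With probability at least $1-1/n$, the sample has the following properties.

(i) Every box with $|A|\ge\ell^2/n$ satisfies $|A|/(2K)\le P_n(A)\le2K|A|$. Every other box satisfies $P_n(A)\le2K\ell^2/n$.

(ii) For all $V\ge1$ and $F\in\mathcal F_V$,
$$\|[F]-f\|^2\le2\big(\|Y-[F]\|_n^2-\|Y-f\|_n^2\big)+\ell^C\omega(V).$$

(iii) For all $V\ge1$ and $F\in\mathcal F_V$, the residuals $Y_i-[F(X_i)]$ have at most $B\ell^C\omega(V)$ flat bins in each feature.

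These bounds are uniform, so the same sample can be used in every round. The next lemma is the main step. Say that a box $R$ with $P_n(R)>0$ is *$h$-strong* if
$$\langle r,1_R\rangle_n^2\ge\frac hm\,P_n(R).$$
By the projection property, a tree that has an $h$-strong node satisfies $\|g\|_n^2\ge h/m$.

**Lemma 3.2:** Fix a sample with property (i) and residuals with $|r_i|\le1$. Let $A$ be a node whose sides have length at least $1/4$ and whose $j$-th side is $[0,1)$. Let $h\in\{2/B,4/B,8/B,\dots\}$, and let $\mathcal A$ be the set of thresholds $a$ that are regular for feature $j$ and satisfy $\min(a,1-a)\ge h\ell^2$. There are events $E_a$, $a\in\mathcal A$, determined by the subsample used at $A$, such that:

(a) $\Pr(E_a)\ge h\ell^{-C}$;

(b) at most $CBh\ell$ of these events occur together;

(c) on $E_a$, the chosen split either has an $h$-strong child or equals $(j,t)$ with $|t-a|<h$.

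The lemma assumes nothing about the signal. Applying it level by level gives an inequality that replaces the weak learning assumption.

**Lemma 3.3:** Fix a sample with property (i) and residuals with $|r_i|\le1$ that have at most $bB$ flat bins in each feature. Let $\Gamma=E\|g\|_n^2$, where the expectation is over the subsamples in Algorithm 1. Then every $G\in\mathcal G(W)$ satisfies
$$\langle r,G\rangle_n\preceq Wm\Gamma+\frac WB+b .$$

These three lemmas give the main result.

**Theorem 3.1:** Assume (1) and (2). There is a constant $C_*$ such that, whenever $W\ge1$, $\lambda\le(Wm\ell^{C_*})^{-1}$ and $T\ge2\ell/\lambda$,
$$E\|\hat f-f\|^2\le5\inf_{G\in\mathcal G(W)}\|G-f\|^2+\ell^C\Big(\frac WB+\frac1{n\sqrt\lambda}\Big).$$

There is no upper limit on $T$, so early stopping is not needed.

In the corollary, a function is *$\beta$-Hölder* if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and those of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$.

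**Corollary 3.1:** Let $1\le W\le n/(8\ell^9)$. Let $B$ be the largest power of two not exceeding $(n^2W)^{1/3}$, and take $m=B\ell^3$, $\lambda=(Wm\ell^{C_*})^{-1}$ and $T\ge2\ell/\lambda$.

(a) If $f\in\mathcal G(W)$, then $E\|\hat f-f\|^2\preceq(W/n)^{2/3}$.

(b) Let $0<\beta\le k\le D$, and let $f=\sum_{|J|\le k}f_J(x_J)$ with $\beta$-Hölder components. For $W=\ell\,n^{(k-\beta)/(2\beta+k)}$ and all large $n$,
$$E\|\hat f-f\|^2\preceq n^{-2\beta/(2\beta+k)},$$
uniformly over components of bounded Hölder norm.

No estimator can improve either exponent. The minimax squared error for $\beta$-Hölder functions of $k$ variables has order $n^{-2\beta/(2\beta+k)}$ [27], and the class in (a) contains a ball of univariate functions with bounded derivative. Part (a) with $D=d$ covers the product of cosines in Section 1.

## 4. SSB with unrestricted trees

### 4.1 Unrestricted SSB algorithm

We now make every split eligible, as in ordinary CART, and change nothing else. Two cuts on one feature can then create a thin leaf anywhere in the cube, which enlarges the class of fitted functions.

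### 4.2 Convergence rate proof of unrestricted SSB

The proofs of Lemmas 3.2 and 3.3 cover both eligibility rules. Only the uniform bounds change.

**Lemma 4.1:** Lemma 3.1 holds when $\mathcal F_V$ is defined with all boxes and $\omega(V)=V/\sqrt n$.

**Theorem 4.1:** Under the conditions of Theorem 3.1, unrestricted SSB satisfies
$$E\|\hat f-f\|^2\le5\inf_{G\in\mathcal G(W)}\|G-f\|^2+\ell^C\Big(\frac WB+\frac1{n\lambda}\Big).$$

Take $B$ of order $\sqrt n$, $m=B\ell^3$ and the largest permitted $\lambda$. The risk on $\mathcal G(W)$ is then $\preceq W/\sqrt n$, so the exponent is again independent of the dimension.

## 5. Parameter and complexity analysis

### 5.1 The effect of q

In Corollary 3.1 the subsampling fraction is $(W/n)^{1/3}$ up to logarithms, which is the order of the root mean squared error. Theorem 3.1 also applies to a fixed fraction such as $q=1/2$. With $\sqrt n\le B\le m/\ell^3$ and the largest permitted $\lambda$, it gives risk $\preceq W/\sqrt n$ on $\mathcal G(W)$.

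### 5.2 Parameter selection

The parameters can be chosen without knowing $W,\beta,k,K$ or $\sigma$. Run SSB with $m=B\ell^3$ and $T=\lceil2\ell/\lambda\rceil$ for all powers of two $B\in[\ell,n/(2\ell^3)]$ and $\lambda\in[n^{-2},1/2]$. Choose among these $O(\ell^2)$ fits by least squares on an independent validation sample of size $n$. For bounded responses and predictions, the selected fit has risk at most twice the best risk plus $O(\log\ell/n)$ [28, Theorem 7.1]. It therefore attains all the rates of Corollary 3.1 simultaneously.

### 5.3 Computational complexity analysis

For fixed $d$, one round takes $O(n)$ operations, because the gains at a node are computed from $d$ histograms with $B\le n$ bins. For fixed $W$, the rate $n^{-2/3}$ is reached with $n^{2/3}$ trees and $n^{5/3}$ operations, up to logarithms. These exponents do not depend on $d$ or $D$.

## 6. Conclusion

The results are as follows.

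1. Row subsampling makes a greedy split explore regular thresholds almost uniformly, down to polynomially small scales, unless the split already makes progress on the full sample.

2. With model shrinkage and distinct features on each branch, boosting greedy trees of fixed depth attains the optimal exponent $2/3$ for bounded mixed derivatives. It also attains the optimal exponent for $k$-way Hölder models with $\beta\le k$.

3. With unrestricted CART splits, it attains the exponent $1/2$ on the first class in every dimension.

The power of the logarithm depends on the constants of the problem and has not been optimized. The proof uses the new subsample at each level, the full-sample leaf values and the model shrinkage. It does not give rates for Friedman's original algorithm [2], which has none of these.

## Appendix

We use four published results.

**(T1) Bernstein's maximal inequality.** The partial sums $S_k$ of independent centered variables, bounded by $M$ and with total variance at most $v$, satisfy $\Pr(\max_k|S_k|\ge x)\le2\exp(-x^2/(2v+2Mx/3))$.

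**(T2)** ([29]; classical for $d=1$.) The distribution functions on $[0,1]^d$ have bracketing entropy $\log N_{[\,]}(\eta)\le C\eta^{-1}\log^{2d-2}(e+1/\eta)$ in $L^2$ of Lebesgue measure.

**(T3)** ([30, Lemma 3.4.2].) Suppose that all $\psi$ in a class satisfy $|\psi|\le1$ and $P\psi^2<\delta^2$. Put $\mathcal Z=\sup_\psi|(P_n-P)\psi|$ and $\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$, with brackets in $L^2(P)$. Then
$$E\mathcal Z\le C\frac{\mathcal J}{\sqrt n}\Big(1+\frac{\mathcal J}{\delta^2\sqrt n}\Big).$$

**(T4)** ([31].) In the same setting, $\Pr(\mathcal Z>2E\mathcal Z+C\delta\sqrt{x/n}+Cx/n)\le e^{-x}$.

Our classes depend continuously on finitely many parameters, so all suprema are measurable.

**The proof of Lemma 3.1:**

Part (i) follows from Chernoff's bound and a union bound over at most $(B+1)^{2d}$ boxes. Parts (ii) and (iii) are trivial for $V>n$, so it suffices to treat powers of two $V\le2n$.

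*Entropy.* Assign to each corner box a corner of the cube that it touches. Group the boxes by this corner and by their side lengths rounded up to powers of two. There are $M\preceq1$ groups. The boxes $A$ in one group lie in a common corner box $A^\circ$ with $|A^\circ|\le2^d|A|$.

Reflect and rescale $A^\circ$ onto the unit cube, sending the assigned corner to $(1,\dots,1)$. Outside the grid hyperplanes, which form a null set, each $1_A$ becomes the distribution function of a point mass. The group's contribution to $F\in\mathcal F_V$ thus equals $2^{d/2}V|A^\circ|^{-1/2}$ times a difference of two distribution functions, with unused mass placed at $(1,\dots,1)$.

Undoing the rescaling multiplies $L^2$ norms by $|A^\circ|^{1/2}$. Brackets of size $\eta/(CMV)$ from (T2) therefore combine into brackets of size $\eta$ for $\mathcal F_V$ in $L^2(P)$. Hence
$$\log N_{[\,]}(\eta,\mathcal F_V)\le CM^2(V/\eta)\log^{2d-2}(e+MV/\eta).$$

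*Deviation.* Let $\psi(z,x,y)$ be bounded by one and 1-Lipschitz in $z\in[0,1]$, and put $\psi_F=\psi([F(x)],x,y)$. A bracket for $F$ gives a bracket for $\psi_F$ of at most twice the size. Apply (T3) with $\delta=2\sqrt v$ to the class $\{\psi_F:F\in\mathcal F_V,\ P\psi_F^2\le v\}$. For $1/n\le v\le1$ we have $\mathcal J\preceq V^{1/2}v^{1/4}$. So there is $v_0=\ell^C\omega(V)$ such that
$$E\mathcal Z\le v/\ell\qquad\text{for }v_0\le v\le1. \tag{3}$$
By (T4), for such $v$ and any fixed $\eta>0$,
$$\Pr(\mathcal Z>\eta v)\le\exp(-c_\eta nv). \tag{4}$$
If $v_0>1$, then (ii) and (iii) are trivial after increasing $C$.

*Part (ii).* Take $\psi=\frac12(y-z)^2-\frac12(y-f(x))^2$. With $e=\|[F]-f\|^2$, we have $P\psi_F=e/2$ and $P\psi_F^2\le e$. Use (4) with $\eta=1/8$ for all powers of two $v\in[v_0,1]$. The smallest such $v\ge\max(e,v_0)$ gives $P_n\psi_F\ge e/4-v_0/4$, which is (ii).

*Part (iii).* Let $U$ be a union of $k\ge1$ cells of feature $j$ with $|U|=k\varepsilon^{d-1}/B\ge Kv_0$. Take $\psi=|y-z|1_U(x)$, $v=P(U)$ and $\eta=\sigma^2/2$. Since $|Y-z|\ge(Y-z)^2$, we have $P\psi_F\ge\sigma^2P(U)$. By (4) and (2), outside an event of probability $\exp(-ck\ell^3)$, every $F\in\mathcal F_V$ satisfies
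$$P_n\psi_F\ge\frac{\sigma^2}{2K}|U| .$$
In that case the cells of $U$ are not all flat. There are at most $\exp(Ck\ell)$ choices of $U$. A union bound over $U,k,j$ and $V$ shows that fewer than $KBv_0\varepsilon^{1-d}$ cells of any feature are flat. The total failure probability is at most $1/n$. □

**A persistence bound.** Consider at most $n$ independent centered variables, bounded by one, with total variance at most $v$. If $v\ge\ell^2$ and $1\le M\le\sqrt v$, their partial sums satisfy
$$p:=\Pr\big(\min_kS_k\ge-M\big)\ge\frac M{\ell\sqrt v}. \tag{5}$$
To see this, stop the martingale $M+S_k$ when it first becomes negative. With $x=\ell\sqrt v/4$, optional stopping and (T1) give
$$M\le(M+x)p+2ne^{-\ell^2/48}.$$
The last term is at most $M/2$, and $M+x\le\ell\sqrt v/2$. This proves (5).

**The proof of Lemma 3.2:**

We tilt the sampling probabilities so that the cumulative residual has a peak at $a$. A tilt that overrides the noise at every scale would be too unlikely. We use a small tilt instead, and ask the noise to stay on the favorable side. By (5), this costs about $\sqrt h$ on each side of $a$.

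Put
$$\bar N(R)=mP_n(R),\qquad\bar S(R)=m\langle r,1_R\rangle_n,\qquad L=\log\ell .$$
A box is $h$-strong exactly when $\bar S(R)^2\ge h\bar N(R)>0$. A *child* will mean either part of any split of $A$, eligible or not. By (i) and (2), every child has $\bar N(R)\ge c\ell^3$.

Fix $a\in\mathcal A$. After reflecting feature $j$ if necessary, $a\le1/2$. Write $A_t=A\cap\{x_j<t\}$. After replacing $r$ by $-r$ if necessary, $\bar S(A_a)\ge0$.

Let $w$ be the power of two in $(\varepsilon_1a/2,\varepsilon_1a]$, and let $w'$ be the power of two in $(a/(2\ell),a/\ell]$. Put
$$\Lambda=\sqrt{C_1L},\qquad H=\Lambda\sqrt{ma},\qquad H_0=\Lambda\sqrt{mh}.$$
The constants $\varepsilon\le1/32$, $\varepsilon_1\le1/2$ and $C_1$ are chosen in Step 5. For large $n$ we have $h<w'<w$, $mh\ge\ell^3$ and $ma\ge\ell^5$.

*Step 1: two peaks.* For each feature other than $j$, take the dyadic intervals of length $\varepsilon$ inside the middle half of the corresponding side of $A$. There are at least $1/(16\varepsilon)$ of them. Call their products *columns*, and let $n_c$ be the number of columns, so that $n_c\varepsilon^{d-1}\ge16^{1-d}$. If $d=1$, there is one column.

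Let $\rho\in\{h,w\}$ and $k=B\rho/2$. Select the $k$ nearest non-flat bins on each side of $a$. By regularity they lie within distance $\rho$ of $a$. On each cell $R$ formed by a selected bin and a column, set
$$\theta_i^\rho=\pm\frac{\operatorname{sign}(r_i)}{k\,n_c\,q\sum_{X_l\in R}|r_l|},$$
with $+$ to the left of $a$ and $-$ to the right. Set $\theta_i^\rho=0$ elsewhere. Since these cells are not flat, $|\theta_i^\rho|\le C/(m\rho)$.

Let $\pi_\rho(R)=q\sum_{X_i\in R}\theta_i^\rho r_i$. Each selected bin contributes $\pm1/k$, so regularity gives
$$\pi_\rho(A)=0,\qquad\pi_\rho(A_a)=1,\qquad0\le\pi_\rho(A_t)\le(1-|t-a|/\rho)_+\quad(t\in\mathcal T). \tag{6}$$
A whole column contributes zero, and part of a column contributes at most $1/n_c$ in absolute value. A split on another feature cuts at most a fraction $16\varepsilon$ of the columns, and cuts none unless its threshold lies in the middle half. For a child $R$ of such a split,
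$$|\pi_\rho(R)|\le16\varepsilon,\qquad\text{and}\qquad\pi_\rho(R)=0\ \text{ unless }|R|\ge|A|/4. \tag{7}$$

*Step 2: the tilted law.* Put $\tau_i=H\theta_i^w+H_0\theta_i^h$. For large $n$, $|\tau_i|\le1/2$, and (i) gives $q\sum_i\tau_i^2\le CL$. Under the law $Q$, let the $\xi_i$ be independent Bernoulli variables with means $q_i=q(1+\tau_i)$. Then
$$S(R)=\bar S(R)+\pi(R)+Z(R),\qquad\pi=H\pi_w+H_0\pi_h,\qquad Z(R)=\sum_{X_i\in R}(\xi_i-q_i)r_i .$$
The Kullback–Leibler divergence of $Q$ from the true sampling law is at most $2q\sum_i\tau_i^2$. Hence
$$\log\frac{dQ}{d\Pr}\le CL+\sum_i\zeta_i(\xi_i-q_i),\qquad\zeta_i=\log\frac{q_i(1-q)}{q(1-q_i)},\qquad|\zeta_i|\le4|\tau_i|. \tag{8}$$

*Step 3: the event and its probability.* On each side of $a$, consider three strips of $A$ according to the distance of $x_j$ from $a$. The *core* strip runs from $0$ to $h$, the *inner* strip from $h$ to $w'$, and the *outer* strip from $w'$ to $w$.

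List the points of each strip bin by bin, moving away from $a$. Form the walk with increments $(\xi_i-q_i)r_i$ on the left and $-(\xi_i-q_i)r_i$ on the right. For $|t-a|\le w$, the difference $Z(A_a)-Z(A_t)$ is the sum of the increments between $a$ and $t$. Let $I$ be the union of the two inner strips.

Let $E_{\rm in}$ be the event that:

- both inner walks stay at or above $-\sqrt{mh}$;
- $|Z(R\cap I)|\le\sqrt{L\bar N(R)}$ for every child $R$;
- $\sum_{X_i\in I}\zeta_i(\xi_i-q_i)\le L$.

The inner walks are independent, and each has variance at most $3Kmw'$. By (5), the first condition has $Q$-probability at least $h/(3Kw'\ell^2)\ge ch/\ell$.

For the second condition, note that $|R\cap I|\le4|R|/\ell$. This is immediate for a split on another feature. A child of a split on feature $j$ that meets $I$ has $j$-th side of length at least $a/2$, which gives the same bound. By (i),
$$\bar N(R\cap I)\le C\bar N(R)/\ell+C\ell^2\le C\bar N(R)/\ell .$$
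So (T1) bounds the failure probability for one child by $2\exp(-c\min(L\ell,\ell^{3/2}))$, and there are at most $2dB$ children.

For the third condition, $|\zeta_i|\le C\Lambda/\sqrt{ma}$ on $I$, and the sum has variance at most $CL/\ell$. By (T1) it fails with probability at most $2e^{-cL\ell}$. Since $h\ge1/n$, we conclude that $Q(E_{\rm in})\ge ch/\ell$.

Let $E_{\rm out}$ be the event that:

- both outer walks stay at or above $-\sqrt{ma}/\ell$;
- $|Z(R\setminus I)|\le C_2\sqrt{L\bar N(R)}$ for every child $R$, and $|Z(R)|\le C_2\sqrt{Lmh}$ for both core strips $R$;
- $\sum_{X_i\notin I}\zeta_i(\xi_i-q_i)\le C_3L$.

By (5) with $v=3Kma$, the first condition has probability at least $c\ell^{-4}$. The children form $2d$ nested chains. Apply (T1) to each chain on each of the $O(\ell)$ dyadic ranges of $\bar N(R)$, and to the two cores. For a suitable $C_2$ depending only on $d$ and $K$, the second condition fails with probability at most $\ell^{-5}$. The sum in the third condition has variance at most $CL$ and bounded terms, so for a suitable $C_3$ it also fails with probability at most $\ell^{-5}$. Thus $Q(E_{\rm out})\ge c\ell^{-4}$.

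Finally, let $E_{\rm count}$ be the event that $\bar N(R)/4\le N(R)\le2\bar N(R)$ for all boxes $R\subseteq A$ of volume at least $4^{-d}/B$. By Chernoff's bound it fails with $Q$-probability at most $n^{-10}$.

Define $E_a=E_{\rm in}\cap E_{\rm out}\cap E_{\rm count}$. The first two events depend on disjoint sets of variables, so $Q(E_a)\ge ch\ell^{-5}$. On $E_a$, (8) gives $dQ/d\Pr\le e^{CL}=\ell^C$. This proves (a).

*Step 4: overlap.* Let $\Delta(R)=S(R)-\bar S(R)$. Take $t\in\mathcal T$ with $h\le|t-a|\le w$, and put $x=|t-a|/w$. On $E_a$, by (6),
$$\Delta(A_a)-\Delta(A_t)\ge H_0+Hx-C_2\sqrt{Lmh}-\sqrt{mh}-\frac{\sqrt{ma}}\ell1\{|t-a|>w'\}.$$
If $|t-a|>w'$, then $x\ge1/(2\ell)$. For $C_1$ large it follows that
$$\Delta(A_a)-\Delta(A_t)\ge\sqrt{mh}+Hx/2>0. \tag{9}$$

Apart from the reflection and the sign chosen at the start, $\Delta$ does not depend on $a$. Group the thresholds in $\mathcal A$ by these two choices and by the value of $w$. There are $O(\ell)$ groups, and each is covered by $O(1/\varepsilon_1)$ intervals of length $w$. If $a$ and $a'$ belong to the same group and interval and $|a-a'|\ge h$, then (9) shows that $E_a$ and $E_{a'}$ are disjoint. So at most $Bh$ events occur in each interval of each group. This proves (b).

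*Step 5: comparison of gains.* In this step $c$ and $C$ depend only on $d$ and $K$. Work on $E_a$, and consider a split that has no $h$-strong child and is not of the form $(j,t)$ with $|t-a|<h$. We show that its gain is smaller than that of the eligible split $(j,a)$.

Both of its children satisfy $|\bar S(R)|\le\sqrt{h\bar N(R)}\le\sqrt{mh}$. Every child satisfies $|Z(R)|\le C\sqrt{L\bar N(R)}$. Since $\pi(A)=0$, the mean $\mu=S(A)/N(A)$ satisfies $|\mu|\le C\sqrt{L/m}$.

The gain of $(j,t)$ equals $U_t^2/\Omega_t$, where
$$U_t=S(A_t)-\mu N(A_t),\qquad\Omega_t=N(A_t)\Big(1-\frac{N(A_t)}{N(A)}\Big).$$
Let $U^*=\Delta(A_a)-\mu N(A_a)$. Then $U_a\ge U^*$, because $\bar S(A_a)\ge0$. Also $|U^*-H-H_0|\le C\sqrt{Lma}$ and $H_0\le H/\ell$. For $C_1$ large this gives $H/2\le U^*\le2H$. Since $cma\le\Omega_a\le Cma$, the gain of $(j,a)$ is at least
$$(U^*)^2/\Omega_a\ge c\Lambda^2. \tag{10}$$

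Suppose first that the competing split uses another feature, or is $(j,t)$ with $|t-a|\ge w$. Its gain is at most the sum of $S(R)^2/N(R)$ over its two children. By (6) and (7), this is at most $C(L+\varepsilon^2\Lambda^2)$. That is smaller than (10) when $\varepsilon$ is small and $C_1$ is large.

Suppose next that it is $(j,t)$ with $h\le|t-a|<w$, and let $x=|t-a|/w$. Then $|N(A_t)-N(A_a)|\le C\varepsilon_1ma\,x$. By (9) and the bound $|\bar S(A_t)|\le\sqrt{mh}$, for $C_1$ large,
$$U_t\le U^*-Hx/2+C\sqrt{Lm}\,ax\le U^*-Hx/4\le U^*(1-x/8).$$
Since $\pi(A_t)\ge0$, we also have $U_t\ge-C\sqrt{Lma}\ge-U^*/2$. Thus $|U_t|\le U^*(1-x/8)$.

The quantity $\Omega_t$ is a 1-Lipschitz function of $N(A_t)$. For $\varepsilon_1$ small we therefore have $\Omega_t\ge\Omega_a(1-x/8)$. The gain of $(j,t)$ is at most $(1-x/8)(U^*)^2/\Omega_a$, which is again smaller than the gain of $(j,a)$. This proves (c). □

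**The proof of Lemma 3.3:**

For $|J|\le D$ and $a\in\mathcal T^J$, let $O_a$ be the box defined by $x_j\ge a_j$ for those $j\in J$ with $a_j\le1/2$, and by $x_j<a_j$ for the other $j\in J$. Put $\gamma(a)=\langle r,1_{O_a}\rangle_n$. Let $\mu_J$ be the measure that gives mass $B^{-|J|}$ to each $a$ whose coordinates are all regular. Its total mass is at most one. For $J=\emptyset$ it is a unit mass, and $O_a$ is the whole cube.

*Step 1: reaching correlated boxes.* Fix $h\in\{2/B,4/B,\dots\}$ with $h\ell^3\le1$. Call $a\in\mathcal T^J$ *marked* if its coordinates are regular, each is at distance at least $h\ell^2$ from $0$ and $1$, and $|\gamma(a)|\ge h\ell^3/2$. We claim that
$$\Pr(\text{the tree has an }h\text{-strong node})\ge\kappa^{|J|}\mu_J(\text{marked}),\qquad\kappa=\ell^{-C}. \tag{11}$$

Order the features in $J$. For a prefix $p$ consisting of $k$ thresholds, let $M(p)$ be $B^{k-|J|}$ times the number of marked extensions of $p$. Say that a box *matches* $p$ if it is obtained from $O_p$ by moving each of its $k$ thresholds by less than $h$. We show by backward induction on $k$ that a node at depth $k$ which matches $p$ has an $h$-strong node in its subtree with conditional probability at least $\kappa^{|J|-k}M(p)$.

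Let $k=|J|$ and let $p$ be marked. By (i), a matching box $A$ has $|\langle r,1_A\rangle_n|\ge h\ell^3/2-Ch\ge h$. It is itself $h$-strong, because $mh\ge1$.

Let $k<|J|$. A matching node satisfies the conditions of Lemma 3.2 for the next feature, and its subsample is independent of the earlier levels. On $E_{a'}$, one of its children is $h$-strong or matches $(p,a')$. Given this subsample, the probability of success is therefore at least
$$\kappa^{|J|-k-1}\max_{a'}1_{E_{a'}}M(p,a')\ \ge\ \frac{\kappa^{|J|-k-1}}{CBh\ell}\sum_{a'}1_{E_{a'}}M(p,a'),$$
by Lemma 3.2(b). Take expectations, and use Lemma 3.2(a) together with $\sum_{a'}M(p,a')=BM(p)$. This completes the induction and proves (11).

An $h$-strong node forces $\|g\|_n^2\ge h/m$. H᠎ence $\mu_J(\text{marked})\preceq m\Gamma/h$.

*Step 2: summing over scales.* Suppose that $a$ has regular coordinates and $|\gamma(a)|\ge h\ell^3$. Delete the coordinates that are closer than $h\ell^2$ to $0$ or $1$. By (i) this changes $\gamma$ by at most $Ch\ell^2$, so the result is marked for a subset of $J$. Summing over the subsets gives
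$$\mu_J\{|\gamma|\ge h\ell^3\}\preceq m\Gamma/h .$$
Since $|\gamma|\le1$ and there are $O(\ell)$ values of $h$,
$$\int|\gamma|\,d\mu_J\le\frac{2\ell^3}B+\sum_h2h\ell^3\,\mu_J\{|\gamma|\ge h\ell^3\}\preceq\frac1B+m\Gamma. \tag{12}$$

*Step 3: avoiding irregular thresholds.* Each feature has at most $4bB$ irregular thresholds. Indeed, scan from left to right, and at each uncovered threshold that starts a run with more than half of its bins flat, select such a run. The selected runs are disjoint, contain at most $2bB$ bins in total, and cover all thresholds of this kind. Runs that end at a threshold are handled in the same way.

For each feature $j$, set $\chi_j(0)=0$. For $1\le k<B$, set
$$\chi_j(k)=\begin{cases}\chi_j(k-1),&k/B\text{ irregular},\\ \min\{k,\chi_j(k-1)+2\},&k/B\text{ regular}.\end{cases}$$
The lag $k-\chi_j(k)$ rises by one at an irregular threshold. At a regular threshold it falls by one if it is positive. So it is nonzero for at most $8bB$ values of $k$.

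Let $\tilde G(x)$ be the value of $G$ at the point with coordinates $\chi_j(\lfloor Bx_j\rfloor)/B$. Where all lags vanish, $|G-\tilde G|\le CW/B$. Elsewhere $|G-\tilde G|\le4$. By (i),
$$|\langle r,G-\tilde G\rangle_n|\le C(W/B+b). \tag{13}$$

Telescoping in each variable gives
$$\tilde G(x)=\sum_{|J|\le D}\ \sum_{a\in\mathcal T^J}c_{J,a}\prod_{j\in J}1\{x_j\ge a_j\}.$$
Each coefficient is a sum of boundedly many mixed differences of the components of $G$, with steps at most $2/B$. Thus $|c_{J,a}|\le CWB^{-|J|}$, and $c_{J,a}=0$ if some coordinate of $a$ is irregular. For $a_j>1/2$, write $1\{x_j\ge a_j\}=1-1\{x_j<a_j\}$ and expand the products. Summing over the coordinates that disappear gives
$$|\langle r,\tilde G\rangle_n|\le CW\sum_{|J|\le D}\int|\gamma|\,d\mu_J .$$
Together with (12) and (13), this proves the lemma. □

**The proof of Theorem 3.1:**

Fix $G\in\mathcal G(W)$ and a sample with the properties in Lemma 3.1. Until the last paragraph, expectations are over the subsamples only.

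Let $\phi(z,y)=\int_y^z([u]-y)\,du$ and $\mathcal L(F)=P_n\phi(F(X),Y)$. The function $\phi$ is convex in $z$, its derivative $[z]-y$ is 1-Lipschitz, and for $y\in[0,1]$,
$$\tfrac12(y-[z])^2\le\phi(z,y)\le\tfrac12(y-z)^2 .$$
The residual $r$ in round $s$ is the negative gradient of $\mathcal L$ at $(1-\lambda)F_s$. Smoothness and the identity $\langle r,g_s\rangle_n=\|g_s\|_n^2$ give
$$\mathcal L(F_{s+1})\le\mathcal L((1-\lambda)F_s)-\tfrac\nu2\|g_s\|_n^2 .$$
Convexity gives
$$\mathcal L((1-\lambda)F_s)-\lambda\langle r,G\rangle_n\le\mathcal L((1-\lambda)F_s+\lambda G)\le(1-\lambda)\mathcal L(F_s)+\lambda\mathcal L(G).$$

Define $V_0=0$ and $V_{s+1}=(1-\lambda)V_s+\nu\|g_s\|_n$. By convexity of the square,
$$\lambda V_{s+1}^2\le(1-\lambda)\lambda V_s^2+\nu^2\|g_s\|_n^2 .$$
Put $\Psi_s=\mathcal L(F_s)-\mathcal L(f)+\lambda V_s^2/4$ and $e_G=\frac12(\|Y-G\|_n^2-\|Y-f\|_n^2)$. The last three displays imply
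$$\Psi_{s+1}\le(1-\lambda)\Psi_s+\lambda e_G+\lambda\langle r,G\rangle_n-\tfrac\nu4\|g_s\|_n^2. \tag{14}$$

By (i), every leaf that contains a sample point satisfies $\max(|A|,1/n)\le\ell^2P_n(A)$. The Cauchy–Schwarz inequality over the $2^D$ leaves gives $g_s\in\mathcal F_{\ell^2\|g_s\|_n}$. Hence $F_s$ and $(1-\lambda)F_s$ belong to $\mathcal F_{\ell^2(1+V_s)}$.

Write $\omega_s=\omega(1+V_s)$, and let $\Gamma_s$ be the conditional expectation of $\|g_s\|_n^2$ given the earlier rounds. By Lemmas 3.1 and 3.3 there is $\Pi=\ell^C$ such that, for all $s$,
$$\|[F_s]-f\|^2\le4(\mathcal L(F_s)-\mathcal L(f))+\Pi\omega_s, \tag{15}$$
$$\langle r,G\rangle_n\le\Pi\,(Wm\Gamma_s+W/B+\omega_s). \tag{16}$$
Let
$$\eta=\sup_{V\ge0}\big\{3\Pi\,\omega(1+V)-\lambda V^2/4\big\}.$$
By (15), $\mathcal L(F_s)-\mathcal L(f)\ge-\Pi\omega_s$. Therefore
$$\Pi\omega_s\le(\Psi_s+\eta)/2. \tag{17}$$

Choose $C_*$ so that $\lambda\Pi Wm\le\nu/4$. Then (14), (16) and (17) give
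$$E\Psi_{s+1}\le(1-\lambda/2)E\Psi_s+\lambda\,(e_G+\Pi W/B+\eta/2).$$
Let $\alpha=(1-\lambda/2)^T\le1/n$. Since $\Psi_0\le1/2$,
$$E\Psi_T\le\alpha/2+(1-\alpha)(2e_G+2\Pi W/B+\eta).$$
By (15) and (17), $\|\hat f-f\|^2\le\frac92\Psi_T+\eta/2$.

Now average over the sample. We have $Ee_G=\frac12\|G-f\|^2$ and $e_G\ge-1/2$. The exceptional samples have probability at most $1/n$, and $\|\hat f-f\|\le1$ on them. Hence
$$E\|\hat f-f\|^2\le5\|G-f\|^2+9\Pi W/B+5\eta+C/n. \tag{18}$$
Since $(V/n)^{2/3}=(\lambda V^2)^{1/3}(n\sqrt\lambda)^{-2/3}$, Young's inequality gives $\eta\preceq n^{-2/3}+1/(n\sqrt\lambda)$. Finally, $n^{-2/3}\le\lambda+1/(n\sqrt\lambda)$ and $\lambda\le W/B$. Taking the infimum over $G$ completes the proof. □

**The proof of Corollary 3.1:**

The stated parameters satisfy (2) and $q\le1/2$, and they give $W/B+1/(n\sqrt\lambda)\preceq(W/n)^{2/3}$. This proves (a).

For (b), extend each $f_J$ to $\mathbb R^J$ with comparable Hölder norm. Convolve it with a smooth, compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$, at bandwidth $\delta=n^{-1/(2\beta+k)}$. By Taylor's formula, the result $G_J$ is within $O(\delta^\beta)$ of $f_J$ in the supremum norm, and its derivatives of order at most $k$ are $O(\delta^{\beta-k})$.

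Thus $G=\sum_JG_J$ belongs to $\mathcal G(W)$ for $W=\ell\delta^{\beta-k}$ and large $n$. Both $\|G-f\|^2$ and $(W/n)^{2/3}$ are $\preceq\delta^{2\beta}$, and Theorem 3.1 applies. □

**The proof of Lemma 4.1:**

Only (3) needs a new argument. Each normalized indicator $1_A/\sqrt{\max(|A|,1/n)}$ has second moment at most $K$ and is bounded by $\sqrt n$. There are at most $(B+1)^{2d}$ of them. By (T1), the expected maximum of their absolute Rademacher averages is at most $C\ell/\sqrt n$.

The class $\mathcal F_V$ is $V$ times the symmetric convex hull of these functions, and $z\mapsto\psi([z],x,y)$ is 1-Lipschitz. Symmetrization and contraction give $E\mathcal Z\le CV\ell/\sqrt n$. So (3) holds with $v_0=\ell^3V/\sqrt n$, and the rest of the proof of Lemma 3.1 is unchanged. □

**The proof of Theorem 4.1:**

With Lemma 4.1 in place of Lemma 3.1, the proof of Theorem 3.1 gives (18). For $\omega(V)=V/\sqrt n$ we have $\eta\preceq n^{-1/2}+1/(n\lambda)$. The result follows from $n^{-1/2}\le\lambda+1/(n\lambda)$ and $\lambda\le W/B$. □
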